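# Price Based Protocols With Few Aggregates: Tight Fairness Bounds for Leontief Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The protocols of Goel and Nazerzadeh allocate resources to agents with Leontief utilities so that every canonical welfare function is approximated within $O(\log\rho)$, where $\rho$ bounds the size and numerical spread of the instance. Each resource must observe the allocation of each of its users, and the authors ask whether an aggregate would suffice.

We answer this question for deterministic protocols in which each resource keeps $d$ additive counters. Let $\Gamma\le\sqrt\rho$ be the range of the utilities, and require fairness to survive relative errors of $\rho^{-1/3}$ in reading the counters. For fixed $d$, the best fairness ratio is $\Theta(\Gamma^{1/(d+1)})$. For $128\log\Gamma\le\alpha\le\Gamma$, the number of counters needed for ratio $\alpha$ is $\Theta(\log\Gamma/\log(\alpha/\log\Gamma))$. Thus constantly many aggregates lose a polynomial factor, and logarithmic fairness takes logarithmically many. The upper bounds come from a multiplicative increase, multiplicative decrease (MIMD) protocol.

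For anonymous protocols with symmetric equilibria, a polynomial lower bound holds already for bandwidth allocation on a line. If such protocols use exact additive registers, polylogarithmic fairness requires $\Omega(\log^2\rho/\log\log\rho)$ bits per link.

## 1 Introduction

A planner who divides resources among agents often does not know which social welfare function to optimize. One remedy is an allocation that is nearly optimal for all reasonable welfare functions at once [8, 5]. Cho and Goel [2] showed that prices can support such an allocation of bandwidth. Goel and Nazerzadeh [6] extended this to Leontief utilities and bounded the convergence time.

In classical congestion control, a link computes its price from its total load [7]. In [2, 6], it computes a separate congestion for each user, by truncating all other allocations at that user's level. This takes per-user information. The third open problem of [6] asks whether an aggregate measure can replace it. We determine how many additive aggregates are needed.

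### Problem description

There are $n$ agents and $m$ resources. To obtain utility $x_i\ge0$, agent $i$ consumes $a_{ij}x_i$ units of resource $j$. Let $S_i=\{j:a_{ij}>0\}$. An allocation is *feasible* if $\sum_i a_{ij}x_i\le c_j$ for all $j$.

A welfare function $U$ is *canonical* if it is symmetric, concave and non-decreasing, with $U(0)=0$. A feasible $\mathbf x$ is *$\alpha$-fair* if $\alpha U(\mathbf x)\ge U(\mathbf y)$ for all canonical $U$ and all feasible $\mathbf y$. The sum $P_k$ of the $k$ smallest coordinates is canonical.

A resource is *private* if it has one user, and *shared* otherwise. The class $\mathcal I(\rho,\Gamma)$ consists of the instances in which:

1. $n$, $m$, $c_{\max}/c_{\min}$ and $a_{\max}/a_{\min}$ are at most $\rho$, where $a_{\min}$ is the least positive coefficient;
2. giving utility 1 to every agent overloads no shared resource;
3. no feasible allocation gives an agent more than $\Gamma$.

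After a change in the unit of utility, condition 1 implies the other two with $\Gamma=nc_{\max}a_{\max}/(c_{\min}a_{\min})\le\rho^3$. Throughout, $4\le\Gamma\le\rho^3$, $\rho$ exceeds a suitable absolute constant, $d\ge1$, and $\log$ has base 2.

**Definition 1 ($d$-counter protocol).** Each resource $j$ keeps counters
$$z_{jr}=1+\sum_{i:j\in S_i}\varphi_{ijr}(x_i),\qquad r=1,\dots,d,$$
where $\varphi_{ijr}\ge0$ and $z_{jr}\le2^\rho$. The rule of agent $i$ specifies the permitted values of $dx_i/dt$ as a function of $x_i$ and the counters of the resources in $S_i$. This rule and the functions $\varphi_{ijr}$ may depend arbitrarily on $\rho$, $\Gamma$, the name of the agent, and the names, capacities and coefficient vectors of the resources in $S_i$.

This covers the price based protocols of [6] in which the price quoted to an agent depends on the other utilities only through the counters. Total load, moments of the utilities and histogram entries are examples of counters. We assume neither continuity nor monotonicity. As in [6], protocols use no randomness, and $x_i$ is the only state of agent $i$.

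One exact real number can store many counters in its digits, so some limit on precision is necessary.

**Definition 2 (Tolerance).** An agent is *at rest* if its rule permits velocity 0. An allocation is a *$\delta$-equilibrium* if each agent is at rest under some reading $\hat z$ of its counters with $|\hat z_{jr}-z_{jr}|\le\delta z_{jr}$. Different agents may have different readings. An *equilibrium* is a 0-equilibrium. A protocol has *fairness ratio $\alpha$ at tolerance $\delta$* if every instance in $\mathcal I(\rho,\Gamma)$ has an equilibrium, and all its $\delta$-equilibria are $\alpha$-fair.

### Our Results

1. Let $2^{d+1}\le\Gamma\le\sqrt\rho$. At tolerance $\rho^{-1/3}$, every $d$-counter protocol has fairness ratio at least $\Gamma^{1/(d+1)}/120$ (Section 2). The hard instances have just one shared resource.

2. For $\Gamma\ge2^{d+1}$, a price based $d$-counter protocol has ratio $32d\,\Gamma^{1/(d+1)}$ at tolerance $\Omega(1/\log\rho)$ (Section 3). With exact readings it reaches a unique equilibrium in finite time. For $d=\lfloor\log\Gamma\rfloor-1$, its ratio is $O(\log\Gamma)$ and its convergence time is $O(\gamma^{-1}\log^4\rho)$, where $\gamma$ is the rate parameter. The MIMD bound in [6] is $O(\gamma^{-1}n\log\rho)$.

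3. For anonymous protocols with symmetric equilibria, we prove lower bounds on a line with unit capacities (Section 4). One of them assumes no measurement error and counts bits.

A refinement of the first result, combined with the second, gives the number of counters stated in the abstract (Corollary 7). In particular, for $\Gamma=\sqrt\rho$ and tolerance $\rho^{-1/3}$, the $O(\log\rho)$ guarantee of [6] takes $\Theta(\log\rho)$ counters.

### Related Work

Kumar and Kleinberg [8] and Goel and Meyerson [5] study how fair an allocation can be when the whole instance is known. Our instances use geometrically separated classes of agents, a standard device in that setting. Here an $O(\log\rho)$-fair allocation always exists, and the obstacle is lack of information.

The closest lower bound we know is due to Das et al. [3], who show that a router needs per-flow state to *enforce* approximate max-min fairness. Our agents cooperate, and a few counters suffice. Bounding information by splicing equilibria together goes back to work on message spaces; see Mount and Reiter [10] and Nisan and Segal [11]. In our setting the spliced equilibrium must also reproduce the sums held in the counters. We arrange this with a linear dependence between classes, a standard entropy argument, and Shapley–Folkman rounding [12].

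Our protocol takes the charging of prices to truncated allocations from [2], and the order in which agents stabilize from [6]. Steep prices, a convex potential, and multiplication of the price by a power of $x_i$ come from the line of work of Kelly et al. [7], Awerbuch and Khandekar [1], and Marašević et al. [9]. The last two papers obtain polylogarithmic convergence for one objective at a time.

## 2 A Lower Bound for Leontief Utilities

**Theorem 1.** *Let $\Gamma\le\sqrt\rho$. If a $d$-counter protocol has fairness ratio $\alpha$ at tolerance $\delta=\rho^{-1/3}$, then for every integer $k\ge1$ with $d+k\le\log\Gamma$,*
$$\alpha\ge\frac{k}{120}\,\Gamma^{1/(d+k)}.$$

The idea is that $d$ counters cannot track the populations of $d+1$ classes. We make most of one class dormant and adjust the others so that the counters barely change. The surviving members of that class now deserve much more, but they remain at rest.

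### 2.1 The instances

Put $K=d+k$, $R=\Gamma^{1/K}$ and $N=\lceil\rho^{2/3}\rceil$. Then $K\le\log\rho$ and $2\le R\le\rho^{1/4}$.

There are $K$ classes of $N$ agents each, numbered $s=0,\dots,K-1$. The shared resource has capacity $2N$, and agents of class $s$ have coefficient $R^{-s}$ on it. Each agent also has a private resource with coefficient 1. Its capacity is $\Gamma$ if the agent is *active*, and $1/(K^2R)$ if the agent is *dormant*.

Every set $A$ of active agents gives an instance in $\mathcal I(\rho,\Gamma)$. Indeed, $\sum_sNR^{-s}\le2N$, and the capacity ratio is at most $2NK^2R\le\rho$. The rule and the contribution functions of an agent depend on $A$ only through whether that agent is active.

For each $A$, fix an equilibrium $\mathbf x(A)$, which is feasible by assumption. Let $z(A)\in[1,2^\rho]^d$ be its counters on the shared resource. The *state* of an agent is its status (active or dormant) together with its utility. Its state determines its contributions and its private counters.

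### 2.2 Many equilibria look alike

Let $\kappa=\delta/12$ and $\eta=\kappa/(d+1)$. An agent is *heavy* in $\mathbf x(A)$ if it contributes more than $\eta z_r(A)$ to some shared counter $r$, and *light* otherwise. There are at most $d/\eta$ heavy agents. Let $\ell_r(A)$ be the total contribution of the light agents to counter $r$.

The *label* of $A$ consists of its set of heavy agents and the integers
$$\left\lfloor\frac{\ln z_r(A)}{\kappa}\right\rfloor,\qquad\left\lfloor\frac{\ell_r(A)}{\kappa z_r(A)}\right\rfloor,\qquad r=1,\dots,d.$$
The number $L$ of labels is at most $(n+1)^{d/\eta}(\rho/\kappa+1)^{2d}$, so $\ln L=O(\rho^{1/3}\log^3\rho)$.

Make each agent active independently with probability $1/3$. Let $\mathcal F$ be the family of sets carrying a most likely label, and let $H$ be their common set of heavy agents. Fix $A_0\in\mathcal F$ and write $z=z(A_0)$. Equality of labels gives, for all $A\in\mathcal F$,
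$$|z_r(A)-z_r|\le2\kappa z_r,\qquad|\ell_r(A)-\ell_r(A_0)|\le3\kappa z_r.\tag{1}$$
In particular, every contribution of an agent outside $H$ to counter $r$ lies in $[0,2\eta z_r]$.

Let $p_i=\Pr[i\in A\mid A\in\mathcal F]$. Call agent $i$ *regular* if $i\notin H$ and $1/6\le p_i\le1/2$. Let $E$ be the number of agents that are not regular.

**Lemma 2.** $E+d+1\le N/(100R)$.

*Proof.* The conditional distribution has relative entropy at most $\ln L$ with respect to the original one. The original is a product distribution, so the relative entropies of the marginals also sum to at most $\ln L$. Pinsker's inequality gives $\sum_i2(p_i-1/3)^2\le\ln L$. Hence
$$E\le d/\eta+18\ln L=O(\rho^{1/3}\log^3\rho),$$
whereas $N/R\ge\rho^{5/12}$. □

### 2.3 Splicing the equilibria

**Lemma 3.** *There are a class $\sigma$ and a $\delta$-equilibrium $\mathbf x'$ of one of the instances with the following properties.*

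*(a) The number $\nu$ of regular active agents in class $\sigma$ satisfies $\nu-E\ge N/(7R)$ and $\nu+E\le N/R$.*

*(b) The total utility $Q$ of the regular active agents in classes $0,\dots,\sigma$ is at most $10NR^{\sigma-1}/k$.*

*Proof.* For $i\notin H$, let $\pi_i$ be the distribution of the state of $i$ in $\mathbf x(A)$, conditional on $A\in\mathcal F$. We modify these finitely supported distributions and then round them.

*Choosing the classes.* Let $u_s$ be the expected fraction of the shared resource consumed by the regular active agents of class $s$. Their expected total utility is $2NR^su_s$, and $\sum_su_s\le1$. Define
$$U_s=u_s+2\sum_{s'<s}R^{s'-s+1}u_{s'}.$$
Since $R\ge2$, we have $\sum_sU_s\le5$. Select the $d+1$ classes with the smallest $U_s$. There are $d+k$ classes in all, so each selected class has $U_s\le5/k$.

*Tilting.* To tilt class $s$ by $\lambda\in[-1,1]$, change the probability that each of its regular agents is active from $p_i$ to $(1+\lambda)p_i$. Keep the distribution of the agent's utility, given its status, unchanged. This is possible because $0<p_i\le1/2$. It changes the expected counter vector by $\lambda V_s$, for some $V_s\in\mathbb R^d$ independent of $\lambda$.

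The $d+1$ selected vectors satisfy a nontrivial relation $\sum_s\lambda_sV_s=0$. Scale it so that a coefficient of largest absolute value is $\lambda_\sigma=-(1-1/R)$. Tilt each selected class by its coefficient. The expected total contribution of the light agents is unchanged, and now
$$\frac{N-E}{6R}\le\mathbb E\,\nu\le\frac N{2R},\qquad\mathbb E\,Q\le2NR^{\sigma-1}U_\sigma\le\frac{10NR^{\sigma-1}}k.\tag{2}$$

*Rounding.* Consider all ways to give each $i\notin H$ a distribution on the support of $\pi_i$, such that the $d$ expected total contributions and $\mathbb E\,\nu$ equal their tilted values. They form a nonempty polytope. Choose a vertex that minimizes $\mathbb E\,Q$.

There is one normalization equation per agent, and there are $d+1$ further equations. Hence at most $d+1$ agents have more than one state in their support at this vertex. Give each of these a state from its support that contributes least to $Q$. This does not increase $Q$. It changes $\nu$ by at most $d+1$, and counter $r$ by at most $2\eta(d+1)z_r=2\kappa z_r$.

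Finally, give the agents in $H$ their states in $\mathbf x(A_0)$. The chosen states define an instance and an allocation $\mathbf x'$. Properties (a) and (b) follow from (2) and Lemma 2, using $1/6-2/100>1/7$.

By (1) and the rounding bound, the shared counters $z'$ of $\mathbf x'$ satisfy $|z'_r-z_r|\le5\kappa z_r$. Therefore, for every $A\in\mathcal F$,
$$|z_r(A)-z'_r|\le7\kappa z_r\le\frac{7\kappa}{1-5\kappa}z'_r\le\delta z'_r.$$
Every agent is in a state that it had in some $\mathbf x(A)$ with $A\in\mathcal F$. It is at rest if it reads $z(A)$ on the shared resource and reads its private counters exactly. Thus $\mathbf x'$ is a $\delta$-equilibrium. □

*Proof of Theorem 1.* Take $\mathbf x'$ from Lemma 3. Let $T$ consist of all dormant agents and the regular active agents of classes $0,\dots,\sigma$. By assumption $\mathbf x'$ is $\alpha$-fair, and hence feasible. So
$$P_{|T|}(\mathbf x')\le\frac{KN}{K^2R}+Q\le\frac{11NR^{\sigma-1}}k.$$

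Let $\mathbf y$ give $v=\frac23R^{\sigma+1}\le\Gamma$ to each active agent of class at least $\sigma$, and 0 to all others. It is feasible, since by (a) its load on the shared resource is at most
$$v\left(\frac NR R^{-\sigma}+\sum_{s>\sigma}NR^{-s}\right)\le3vNR^{-\sigma-1}=2N.$$
At most $|T|-\nu+E$ coordinates of $\mathbf y$ are zero. Thus $P_{|T|}(\mathbf y)\ge(\nu-E)v\ge2NR^\sigma/21$. It follows that $\alpha\ge2kR/231\ge kR/120$. □

## 3 A Banded Protocol

### 3.1 The protocol

Assume $d+1\le\log\Gamma$, and set
$$R=\Gamma^{1/(d+1)}\ge2,\qquad\tau_r=\frac{R^r}{4d}\ \ (0\le r\le d),\qquad\beta=\lceil\log(d\rho^2\Gamma)\rceil,\qquad b_{ij}=\frac{a_{ij}}{c_j}.$$
Note that $\beta=O(\log\rho)$. Let $\gamma>0$ be the rate parameter.

Call an agent *small* if its private resources limit it to some $\bar x_i<1$. A small agent contributes nothing to the counters. It moves to $\tau_0\bar x_i$ at speed $\gamma\max\{x_i,\tau_0\}$ and stops there. Below we omit the small agents and their private resources unless we mention them. Every remaining resource has $\sum_ib_{ij}\le1$, even with the small agents included in the sum.

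*Band $r$* is the interval between $\tau_{r-1}$ and $\tau_r$. The part of a utility $x$ that lies in this band is $\varphi_r(x)=\min\{x,\tau_r\}-\min\{x,\tau_{r-1}\}$. For $1\le r\le d$, define
$$z_{jr}=1+4d\sum_ib_{ij}\varphi_r(x_i),\qquad q_{jr}=\frac1{d\rho}\sum_{s=1}^r\left(\frac{z_{js}}2\right)^\beta,\qquad W_{ir}=\sum_jb_{ij}q_{jr}.$$
The counters never exceed $1+R^d\le\Gamma$.

Let $h(x)=(x/\tau_0)^{1/\beta}$, so that $1\le h\le2$ on $[\tau_0,\tau_d]$. Resource $j$ quotes the price $h(x_i)q_{jr}/c_j$ to an agent inside band $r$. The agent's total price is then $h(x_i)W_{ir}$.

The price jumps at the ends of a band, so we use both one-sided values. Put $W_{i0}=0$ and $W_{i,d+1}=\tau_{d+1}=\infty$, and define
$$w_i^-=h(x_i)\,W_{i,\min\{r:\,x_i\le\tau_r\}},\qquad w_i^+=h(x_i)\,W_{i,\min\{r:\,x_i<\tau_r\}}.$$
With $\gamma'=\gamma/(6\beta^2)$, the *banded protocol* is
$$\frac{dx_i}{dt}=\begin{cases}\gamma'\max\{x_i,\tau_0\},&w_i^+<1,\\-\gamma x_i,&w_i^->1.\end{cases}\tag{3}$$
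If $w_i^-\le1\le w_i^+$, every velocity between these two is permitted, and the agent is at rest.

This is the usual convention for discontinuous equations. Both conditions in (3) define open sets, so the set of permitted velocities is upper semicontinuous, with compact convex values. Absolutely continuous solutions therefore exist [4]. Our bounds hold for all of them.

**Theorem 4.** *The banded protocol has fairness ratio $\alpha=32d\,\Gamma^{1/(d+1)}$ at tolerance $1/(2\beta)$. With exact readings it has a unique equilibrium, which it reaches from every point of $[0,\Gamma]^n$ in time $O(\gamma^{-1}\alpha\log^3\rho)$.*

### 3.2 Properties

**Lemma 5 (Feasibility and fairness).** *Every $1/(2\beta)$-equilibrium $\mathbf x$ is $\alpha$-fair.*

*Proof.* An agent at rest has $x_i\in[\tau_0,\tau_d]$. Reading errors change each $W_{ir}$ by a factor between $1/2$ and $2$. Since $W_{ir}$ increases with $r$, we get for $1\le r\le d$
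$$x_i>\tau_{r-1}\ \Rightarrow\ W_{ir}\le2,\qquad\qquad x_i<\tau_r\ \Rightarrow\ W_{ir}\ge\tfrac14.\tag{4}$$

Suppose $z_{jr}>4$. Since $4d\tau_r\le\Gamma$, some agent with $x_i>\tau_{r-1}$ has $b_{ij}>3/(\rho\Gamma)$. Then $W_{ir}\ge b_{ij}2^\beta/(d\rho)>3$, contrary to (4). So all counters are at most 4. The fraction of any resource in use, including the small agents, is thus at most $\tau_0+d\cdot\frac3{4d}\le1$. Hence $\mathbf x$ is feasible.

By Lemma 11 in the appendix, it remains to prove
$$\sum_i\min\{y_i,\theta\}\le\sum_i\min\{\alpha x_i,\theta\}\tag{5}$$
for every feasible $\mathbf y$ and every $\theta\ge0$. We may assume $\theta\le\Gamma$, since the left side is constant beyond $\Gamma$. Small agents satisfy (5) term by term, so we omit them again.

Let $Z=\{i:\alpha x_i<\theta\}$. If $Z$ is empty, (5) is clear. Otherwise let $r$ be least with $\alpha\tau_r\ge\theta$. Since $\alpha\tau_0<\theta$ and $\alpha\tau_d=8\Gamma$, we have $1\le r\le d$. Also $\theta>\alpha\tau_{r-1}=32d\tau_r$.

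Put $\omega_i=\min\{1,4W_{ir}\}$. For $z\ge1$ we have $(z/2)^\beta\le1+(z-1)(z/2)^\beta$. Consequently
$$\sum_jq_{jr}\le1+4d\sum_i\sum_{s=1}^r\varphi_s(x_i)(W_{is}-W_{i,s-1})\le1+8d\sum_i\omega_i\min\{x_i,\tau_r\}.$$
For the second inequality, note that $\varphi_s(x_i)\le\min\{x_i,\tau_r\}$. By (4), the differences with $\varphi_s(x_i)>0$ telescope to at most $\min\{W_{ir},2\}\le2\omega_i$.

Feasibility of $\mathbf y$ gives $\sum_i\omega_iy_i\le4\sum_iW_{ir}y_i\le4\sum_jq_{jr}$. Since $\min\{y_i,\theta\}\le\omega_iy_i+(1-\omega_i)\theta$, we obtain
$$\sum_i\min\{y_i,\theta\}\le4+\sum_i\Big[32d\,\omega_i\min\{x_i,\tau_r\}+(1-\omega_i)\theta\Big].$$
For $i\notin Z$, the bracket is at most $\theta$. For $i\in Z$, we have $x_i<\tau_r$, so $\omega_i=1$ by (4). The bracket is then $32dx_i\le\alpha x_i-8$, because $R\ge2$ and $x_i\ge\tau_0$. As $Z$ is nonempty, this absorbs the additive 4 and proves (5). □

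### 3.3 Convergence time analysis

Readings are now exact, and derivatives are understood almost everywhere. Within time $O(\beta^2/\gamma)$, the small agents have stopped, and all other utilities have entered $[\tau_0,\tau_d]$, where they remain. Restart the clock at that moment.

**Lemma 6.** *After time $2\beta^3/\gamma$, we have $w_i^-\le1$ for every $i$.*

*Proof.* We first show that prices rise slowly. Only agents inside band $r$ move $z_{jr}$. For such an agent, $\dot x_i\le\gamma'(\varphi_r(x_i)+\tau_{r-1})$, and $\tau_{r-1}\le2\varphi_{r-1}(x_i)$ if $r\ge2$. Also $4d\tau_0\sum_ib_{ij}\le1$. Therefore
$$\dot z_{j1}\le\gamma'z_{j1},\qquad\dot z_{jr}\le\gamma'(z_{jr}+2z_{j,r-1})\quad(r\ge2).$$
Hölder's inequality gives $\sum_{s=2}^rz_{js}^{\beta-1}z_{j,s-1}\le\sum_{s=1}^rz_{js}^\beta$. So $\dot q_{jr}\le3\beta\gamma'q_{jr}$, and
$$\frac d{dt}\ln W_{ir}\le\frac\gamma{2\beta}.$$

The set of positive times at which $w_i^->1$ is open. On any component $(t_1,t_2)$ of this set, $\ln h(x_i)$ falls at rate $\gamma/\beta$. Thus $\ln w_i^-$ falls at rate at least $\gamma/(2\beta)$, and its jumps are downward.

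Since $x_i$ decreases just after $t_1$, the function $w_i^-$ is right-continuous at $t_1$. Hence $w_i^-(t_1)>1$, which forces $t_1=0$. At time 0 we have $w_i^-\le2(\Gamma/2)^\beta\le e^{\beta^2}$. So $t_2\le2\beta^3/\gamma$. □

*Proof of Theorem 4.* After the time in Lemma 6, we consider phases $r=1,\dots,d$. We claim that, from the end of phase $r$ on, each $\min\{x_i,\tau_r\}$ is a constant independent of the trajectory. This holds for $r=0$.

Assume it holds for $r-1$. Then each $W_{i,r-1}$ is such a constant. Let $\xi_i$ be the point of $[\tau_{r-1},\tau_r]$ closest to $x_i$, so that $z_{jr}$ is an affine function of $\xi$. On the box $[\tau_{r-1},\tau_r]^n$ define
$$\Phi(\xi)=\sum_iW_{i,r-1}\xi_i+\frac1{2d^2\rho(\beta+1)}\sum_j\left(\frac{z_{jr}}2\right)^{\beta+1}-\sum_i\int_{\tau_0}^{\xi_i}\frac{dv}{h(v)}.$$
Its partial derivatives are $g_i=W_{ir}-1/h(\xi_i)$. It is strongly convex with modulus $1/(2\beta\tau_r)$, because the derivative of $-1/h(v)$ is $1/(\beta vh(v))$.

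Let $\xi^*$ be its minimizer. Put $\Delta=\Phi(\xi)-\Phi(\xi^*)$ and $G=4\beta\Delta/\tau_r$. Strong convexity and the size of the box give
$$\|\xi-\xi^*\|_\infty\le\tau_r\min\{1,\sqrt G\}.$$

At almost every time, each agent falls into one of three cases.

(a) $x_i\ge\tau_r$. Lemma 6 gives $g_i\le0$, so $g_i(\xi_i-\xi_i^*)\le0$. Also $\dot\xi_i=0$.

(b) $x_i\le\tau_{r-1}$. By induction, $x_i$ takes a single value on this set of times, so $\dot x_i=0$ almost everywhere on it. Then (3) gives $w_i^+\ge1$, and hence $g_i\ge0$. Again $g_i(\xi_i-\xi_i^*)\le0$ and $\dot\xi_i=0$.

(c) $\tau_{r-1}<x_i<\tau_r$. Lemma 6 gives $-1\le g_i\le0$. If $g_i<0$, then $\dot\xi_i=\gamma'x_i$.

Let $S$ be the sum of $|g_i|$ over the agents in case (c). By convexity and the three cases,
$$\Delta\le\sum_ig_i(\xi_i-\xi_i^*)\le S\tau_r\min\{1,\sqrt G\},\qquad\dot\Delta\le-\gamma'\tau_{r-1}S.$$
It follows that $G\le4\beta n$ and
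$$\dot G\le-\frac{\gamma'}R\max\{G,\sqrt G\}.$$
Thus $G$ reaches 0 within time $(R/\gamma')(\ln(4\beta n)+2)=O(R\beta^3/\gamma)$ and stays there. Phase $r$ ends at that point. Since $\xi^*$ does not depend on the trajectory, the induction is complete.

After time $O(dR\beta^3/\gamma)$, every trajectory stays at the same allocation. This allocation is an equilibrium. It is the only one, because an equilibrium is a constant trajectory. Lemma 5 gives the fairness ratio. □

**Corollary 7.** *Let $\Gamma\le\sqrt\rho$ and $128\log\Gamma\le\alpha\le\Gamma$. The least $d\ge1$ that allows fairness ratio $\alpha$ at tolerance $\rho^{-1/3}$ is*
$$\Theta\left(\frac{\log\Gamma}{\log(\alpha/\log\Gamma)}\right).$$

*Proof.* Put $M=\alpha/\log\Gamma$. For the upper bound, take $d+1=\lceil\log\Gamma/\log(M/32)\rceil$. Then $2\le d+1\le\log\Gamma$ and $R\le M/32$, so Theorem 4 gives ratio at most $\alpha$.

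For the lower bound, we may assume $2d\le\log\Gamma$. Apply Theorem 1 with $k=d$, and write $q=\log\Gamma/(2d)$. We get $2^q/q\le240M$, so $q=O(\log M)$. □

## 4 Bandwidth allocation on a line

We now take $a_{ij}\in\{0,1\}$ and equal capacities, and let each route be an interval of a line.

A protocol is *anonymous* if its rules and contribution functions use no names, and see the coefficient vector of each link only as a multiset. The number of flows on a link is still known exactly. An anonymous protocol is *symmetric* if every instance has an equilibrium invariant under all automorphisms of the instance. This is automatic when the equilibrium is unique.

We also consider *$b$-bit protocols*. In these, each link has one register in place of its counters. The register holds the sum of its users' contributions in a fixed abelian group of order at most $2^b$, and it is read exactly. Any collection of integer counters of total width $b$ is an example.

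**Theorem 8.** *The following bounds hold for symmetric protocols, even on lines with equal capacities.*

1. *If $\Gamma\le\sqrt\rho$ and $0<\delta\le1$, a $d$-counter protocol has fairness ratio $\Omega((\delta\Gamma)^{1/(d+1)})$ at tolerance $\delta$.*
2. *If $\Gamma=\rho$ and $1\le\alpha\le\rho^{1/5}$, a $b$-bit protocol with fairness ratio $\alpha$ at tolerance 0 has $b=\Omega(\log^2\rho/\log(2\alpha))$.*

Both parts use one construction. Fix integers $R\ge2$ and $K,B\ge1$, and let $D=4BR^K$. The line has $R^K$ links of capacity 1. For $0\le s\le K$, partition it into $R^s$ equal intervals, called the routes of class $s$.

An instance puts $N_s$ flows on each route of class $s$, with $\sum_{s=0}^KN_s=D$. Every link thus has $D$ users, and the rule of a flow depends only on its class. With $1/D$ as the unit of utility, conditions 2 and 3 of $\mathcal I(\rho,\Gamma)$ hold whenever $D\le\Gamma$.

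The *base instance* has populations $n_s=BR^{K+1-s}$ for $s\ge1$, and hence $n_0\ge D/2$. Its automorphisms act transitively on the pairs consisting of a class $s$ flow and a link on its route. In a symmetric equilibrium, therefore, all class $s$ flows have the same utility $x_s\le1/n_s$. They also make the same contribution $v_s$ to each of their links.

**Lemma 9.** *Suppose $0\le N_s\le2n_s$ for all $s\ge1$, and $n_\sigma/R\le N_\sigma\le2n_\sigma/R$ for some $\sigma\ge1$. If giving $x_s$ to every class $s$ flow is $\alpha$-fair for these populations, then $\alpha\ge R/18$.*

*Proof.* Let $T$ be the set of flows of classes $0,\dots,\sigma$. Each flow of class below $\sigma$ uses at least $R^{K-\sigma+1}$ links. By feasibility, these flows have total utility at most $R^{\sigma-1}$. Class $\sigma$ has total utility at most $R^\sigma N_\sigma/n_\sigma\le2R^{\sigma-1}$. So $P_{|T|}\le3R^{\sigma-1}$.

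On the other hand, each link carries at most $6n_\sigma/R$ flows of class at least $\sigma$. Giving each of them $R/(6n_\sigma)$, and the others 0, is feasible and has $P_{|T|}\ge R^\sigma/6$. □

These instances have at most $D(1+KR/2)\le D^2$ flows.

*Proof of Theorem 8.* For part 1, take $K=d+1$, $B=\lceil2/\delta\rceil$ and $R=\lfloor(\Gamma/(4B))^{1/K}\rfloor$. The claim is trivial if $R<2$. Otherwise the instances above belong to $\mathcal I(\rho,\Gamma)$.

There is a nontrivial real relation $\sum_{s=1}^Ke_s(v_s-v_0)=0$. Let $\sigma$ maximize $|e_s|/n_s$, and scale so that $e_\sigma=-(1-1/R)n_\sigma$. The populations $N_s=\lfloor n_s+e_s\rfloor$ for $s\ge1$, with $N_0=D-\sum_{s\ge1}N_s$, satisfy the hypotheses of Lemma 9.

Keep the utilities $x_s$. Only the rounding changes the counters. Since $n_s\ge B$ and $n_0\ge KB$, counter $r$ changes by at most
$$\sum_{s\ge1}v_{sr}+Kv_{0r}\le z_r/B.$$
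As $B\ge2/\delta$, the old counters are a valid reading of the new ones. The allocation is thus a $\delta$-equilibrium, and $\alpha\ge R/18$.

For part 2, take $R=\lfloor18\alpha\rfloor+1$ and $B=\lfloor\rho^{1/3}\rfloor$. Let $K$ be the largest integer with $R^{K+1}\le\sqrt\rho$. Then $K\ge1$, $K=\Omega(\log\rho/\log(2\alpha))$, and $D(1+KR/2)\le\rho$.

Suppose $2^b<(B+1)^K$. By the pigeonhole principle, some nonzero integer vector $e$ with $|e_s|\le B$ satisfies $\sum_{s=1}^Ke_s(v_s-v_0)=0$ in the group. Let $\sigma$ maximize $|e_s|/n_s$, and choose the sign so that $e_\sigma<0$. Let $q$ be the largest integer with $n_\sigma+qe_\sigma\ge n_\sigma/R$.

Since $B\le n_\sigma/R$, the populations $N_s=n_s+qe_s$ for $s\ge1$ satisfy the hypotheses of Lemma 9. Choose $N_0$ as before and keep the utilities $x_s$. Every register is exactly unchanged, so this is an equilibrium. Lemma 9 gives $\alpha\ge R/18$, a contradiction. Hence $b\ge K\log(B+1)$. □

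Part 2 is tight for $\log^2\rho\le\alpha\le\rho^{1/5}$. In this range the banded protocol, which is symmetric, achieves ratio $\alpha$ with $O(\log\rho/\log\alpha)$ counters. Put $\delta=1/(2\beta)$ and round each contribution to a multiple of $\delta/(4\rho)$. Each counter then fits in $O(\log\rho)$ bits and has additive error at most $\delta/4$.

Let an agent rest whenever it would rest under some reading within $\delta/4$ of the stored values. The original equilibrium survives, and every new equilibrium is a $\delta$-equilibrium of the banded protocol. Lemma 5 therefore applies. We make no claim about the convergence of this rounded variant.

## Open Problems

1. Corollary 7 determines $d$ in terms of $\alpha$ up to a constant factor. For a given $d$, our bounds on $\alpha$ can differ by a factor $O(d)$. What is the exact dependence?
2. Does Theorem 8 hold without anonymity and symmetry?
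3. Can fewer counters suffice if the protocol has additional memory, or is randomized and may fail with small probability?

## A Majorization

We use the following characterization, which rests on the majorization theorem of Hardy, Littlewood and Pólya.

**Theorem 10** ([5]; Theorem 12 in [6])**.** *Let $\alpha\ge1$. A feasible $\mathbf x$ is $\alpha$-fair exactly when $\alpha P_k(\mathbf x)\ge P_k(\mathbf y)$ for all feasible $\mathbf y$ and all $1\le k\le n$.*

The next lemma is a standard consequence.

**Lemma 11.** *If $\mathbf x$ is feasible and (5) holds for all feasible $\mathbf y$ and all $\theta\ge0$, then $\mathbf x$ is $\alpha$-fair.*

*Proof.* Every nonnegative vector $\mathbf y$ satisfies
$$P_k(\mathbf y)=\max_{\theta\ge0}\Big(\sum_i\min\{y_i,\theta\}-(n-k)\theta\Big).$$
Indeed, bounding the $k$ smallest terms by $y_i$ and the others by $\theta$ shows that the expression is at most $P_k(\mathbf y)$. Equality holds when $\theta$ is the $k$-th smallest coordinate. Thus (5) gives $P_k(\mathbf y)\le P_k(\alpha\mathbf x)=\alpha P_k(\mathbf x)$, and Theorem 10 applies. □
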